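\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\fhat}{\widehat f}
\newcommand{\POP}{\mathrm{POP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmax}{argmax}

\title{How Long Do Strategic Users Stay in the Dark?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that hides its classifier must still announce its decisions, and applicants can pool them. We ask how long strategic users remain in the dark. Users with a common prior arrive at random, read earlier applications and decisions, and modify their features optimally. We show that for every class of finite VC dimension $d$, every cost function and every population, only $O(\sqrt T)$ of the first $T$ users are unable to predict their own outcome with a given confidence. For infinite VC dimension the number can be linear. The worst-case constant is $2^{\Theta(d)}$, because a sparse linear classifier can hide behind a one-time pad. For linear classifiers the constant is polynomial in the number of features. Publishing decisions in batches removes the exponential for every class, and gives the optimal order $\sqrt{dT}$. Under a mild regularity condition, it follows that an opaque policy eventually acts as a transparent one, although it can outperform every transparent classifier for exponentially long.
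\end{abstract}

\section{Introduction}

When a learned classifier decides who gets a loan, applicants have a reason to adapt to it. \emph{Strategic classification} \citep{BS11,HMPW16} models this as a game in which a firm commits to a classifier and users pay to modify their features. The basic model lets users see the classifier, whereas lenders usually keep it secret.

\citet{GNETR21} studied users who must estimate a secret classifier from labeled examples. They found that small estimation errors are \emph{enlarged} by strategic behavior. Users move to the boundary of their estimate, which is where it is least reliable, so many of them pay for a modification and are rejected anyway. In their experiments this persists with thousands of examples. It also affects the firm's accuracy, by an amount they call the \emph{price of opacity}. They propose two directions for further work: richer models of users, including Bayesian ones, and the best policy for a firm that wants to be both opaque and robust.

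One of their motivating examples is OpenSCHUFA, a campaign that collected people's credit scores in order to reconstruct the scoring rule. Suppose that such a collection keeps growing. It then records the applications that strategic users actually submitted, and these are the points on which enlargement occurs. One might hope that the problem corrects itself. However, each new entry changes what the next user tries, so the record may always describe modifications that users have just abandoned. Do the users ever catch up? Can a fixed, simple classifier keep them guessing when every one of its decisions is public?

{\bf Our Results.}
Call a user \emph{in the dark} if she cannot predict the decision on her own application with a given confidence. We determine the worst-case expected number of such users among the first $T$ (Thm.~\ref{thm:main}). For classes of VC dimension $d$ it is, up to constant factors,
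\[
\min\{T,\ 2^{\Theta(d)}\sqrt T\},
\]
and for every class of infinite VC dimension it is linear in $T$. Likewise, the average effort wasted on rejected applications vanishes uniformly over instances if and only if the VC dimension is finite. The upper bound holds for all priors, costs and populations. It requires no exploration, margin or smoothness, and it covers classes that cannot be learned from adaptively chosen points.

The exponential lower bound holds for linear classifiers that use two of many features. It does not come from a lack of data. If the same users see the record only in batches, the number in the dark is $O(\sqrt{dT})$, and no publication schedule has a better guarantee (Thm.~\ref{thm:batch}). For linear classifiers on $m$ features, the number is $O(m^{3/2}\sqrt T)$ even without batches (Thm.~\ref{thm:linear}).

Finally, we return to the price of opacity (Thm.~\ref{thm:pop}). If few users are nearly indifferent about moving, then in the long run almost all are classified as if the firm had published the set of points that users are confident it accepts. Hence no opaque policy from a VC class keeps an advantage over the best transparent classifier. An advantage can nevertheless last for $2^{\Omega(d)}$ users.

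{\bf More Related Work.}
Following \citet{GNETR21} and \citet{BPWZ22}, hidden classifiers have been studied with Bayesian users \citep{CSSVZ24} and with ambiguity-averse users \citep{HR26}. In those two models the users' information is set by a prior or a disclosure, and does not evolve with their own behavior. \citet{SXY25} bound the mistakes of an online learner that withholds its current classifier. \citet{BG20} show that randomized decisions can beat all deterministic classifiers. The advantage in Thm.~\ref{thm:pop}(b) uses their screening effect, and our contribution is that a fixed rule can sustain it.

It is classical that Bayesian learners come to predict the consequences of their own actions, possibly without finding the best ones \citep{R74,EK88}. This is the idea behind self-confirming equilibrium \citep{FL93}. Recent work characterizes when myopic choice finds the best action, for finitely many actions \citep{BHSS23,SXZ25}. We ask when self-confirmation occurs at a rate independent of the numbers of actions, user types and hypotheses. Finite Littlestone dimension suffices for this \citep{L88}, but excludes even thresholds. Smoothed online learning handles VC classes when the data have bounded density relative to a fixed measure \citep{HRS21,BRS24}, which best responses need not have. To our knowledge, no sublinear bound for general VC classes was known.

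Our upper bounds combine several known ideas. Tracking a user's utility as information accumulates is the improvement principle of social learning \citep{BF04,ADLO11}, and we use a second-moment potential, as \citet{A05} does for agreement. The link between conditioning and squared covariances appears in correlation rounding \citep{BRS11}. The resulting quantity is related to the statistical query dimension \citep{BFJKMR94}, which \citet{S08} bounded for halfspaces using the method of \citet{F02}. That withholding history can help myopic agents was shown in other models by \citet{S02} and \citet{IMSW20}.

\section{Preliminaries and Our Learning Setup}

{\bf Strategic Classification.}
Let $\X$ be a set of feature vectors and $\calH$ a class of classifiers $\X\to\{0,1\}$. Users are drawn from a distribution $D$. A user $x$ has features in $\X$, a true label $h(x)\in\{0,1\}$, and possibly other private attributes. She can submit any $u\in\X$ at cost $c(x,u)\ge0$, and submitting her own features is free. Acceptance is worth $1$ and rejection $0$. As usual, we call the firm \emph{Jury} and the user population \emph{Contestant}.

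For a classifier $g$, let $c(x,g)=\inf\{c(x,u):g(u)=1\}$, with $\inf\emptyset=\infty$. If Jury publishes $g$, then the outcome for $x$ and Jury's error are
\[
a_g(x)=\one\{c(x,g)<1\},\qquad \err(g)=\pr_{x\sim D}\{a_g(x)\ne h(x)\}.
\]
This is the \emph{transparent} setting of \citet{GNETR21}, with payoffs rescaled.

{\bf Learning from a Public Record.}
An \emph{opaque} Jury uses a fixed, secret $f\in\calH$, drawn once from a prior $\pi$ that the users know. Users $x_1,x_2,\dots$ are drawn iid from $D$, independently of $f$. User $t$ sees a record $\Rec_t$ of earlier submissions and decisions. Unless stated otherwise, publication is \emph{immediate}, meaning that $\Rec_t=(u_s,f(u_s))_{s<t}$. Let $\mu_t$ be the posterior of $f$ given $\Rec_t$. User $t$ submits $u_t=\Delta_t(x_t)$, where
\[
p_t(u)=\pr\{f(u)=1\mid\Rec_t\},\qquad
\Delta_t(x)\in\argmax_{u\in\X}\{p_t(u)-c(x,u)\}.
\]
We call $\Delta_t(x)$ the \emph{plan} of $x$ at time $t$, whether or not she arrives then. Let $Q_t$ be the distribution of $\Delta_t(x)$ for $x\sim D$. Given $\Rec_t$, the submission $u_t\sim Q_t$ is independent of $f\sim\mu_t$.

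Public information available at the start, such as Contestant's labeled sample in \citet{GNETR21} or a partial disclosure by Jury, only changes the prior. We assume that maximizers exist, that posteriors are regular, and that the functions above are jointly measurable. These conditions hold when $\X$ is finite and costs are measurable. Ties may be broken by any measurable rule depending on $x$ and the record.

\section{Contestant in the Dark}

\subsection{Darkness and Related Definitions}

\begin{definition}[Darkness]
Let $\delta\in(0,1/2]$. User $t$ is \textbf{$\delta$-dark} if $\delta\le p_t(u_t)\le1-\delta$. We write $N_\delta(T)$ for the expected number of $\delta$-dark users among the first $T$.
\end{definition}

We also consider the \emph{wasted effort} and the \emph{total uncertainty},
\[
W(T)=\sum_{t\le T}\E\big[c(x_t,u_t)(1-f(u_t))\big],\qquad
U(T)=\sum_{t\le T}\E\big[p_t(u_t)(1-p_t(u_t))\big].
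\]
A user can always stay where she is, so $c(x_t,u_t)\le p_t(u_t)$. Also $\delta(1-\delta)\ge\delta/2$. Hence
\begin{equation}\label{eq:WU}
W(T)\le U(T),\qquad N_\delta(T)\le 2U(T)/\delta.
\end{equation}

{\bf Two Ways to Stay in the Dark.}
Finite VC dimension does not by itself control these quantities. First, let $f$ be a uniformly random threshold on $[0,1]$, and let all users start at $0$ with cost $u/3$. Suppose that they treat the maximum-margin estimate as correct, as in the experiments of \citet{GNETR21}. They then carry out a binary search. The estimation error halves at each step, and every user is rejected with probability $1/2$.

Second, let $f$ accept exactly the prefixes of a random infinite bit string. This class has VC dimension one. Suppose that the $t$-th user starts at a rejected point and can afford only the strings of length $t$ that end in $1$, at cost $1/3$. Then every Bayesian user bets on a new fair bit.

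In the first example users do not maximize expected utility, and in the second they do not arrive at random. We show that the two properties together suffice.

\subsection{Main Results}\label{sub:main}

\begin{theorem}\label{thm:main}
Let $T\ge1$ and $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If $\calH$ has VC dimension at most $d$, where $d\ge1$, then for all $\pi$, $c$ and $D$,
\[
N_\delta(T)\le(120/\delta)^{d/2+1}\sqrt T,\qquad W(T)\le60\,T^{1-1/(d+2)}.
\]
\item[(b)] Let $d\ge4$, and let $n$ be the largest power of two with $n\le2^d/(d+2)$. There is a class of linear classifiers on $\R^{2n+3}$, each using at most two features, whose VC dimension is at most $d$ and for which some instance has
\[
N_{1/2}(T)\ge\tfrac18\min\{T,\sqrt{nT}\},\qquad W(T)\ge\tfrac16N_{1/2}(T).
\]
In this instance $\X$ is a finite subset of $\R^{2n+3}$, and cost is proportional to Euclidean distance.
\item[(c)] If $\calH$ has infinite VC dimension, then some instance has $N_{1/2}(T)\ge T/2$ and $W(T)\ge T/12$.
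\end{enumerate}
\end{theorem}

Since $N_\delta\ge N_{1/2}$, the lower bounds apply to every $\delta$. The dimension here is the ordinary one. The strategic VC dimension, which governs Jury's learning problem, can be infinite even when $d=1$ \citep{FMNRS26}.

We now state the three lemmas behind part (a). Omitted proofs are in App.~\ref{app}.

{\bf A Budget for Revising Plans.}
For $t<t'$, let
\[
\xi_{t,t'}(x)=p_{t'}(\Delta_t(x))-p_t(\Delta_t(x))
\]
be the change in the chances of the plan that $x$ held at time $t$. For a fixed point $u$, the squared changes of the martingale $p_t(u)$ have bounded expected sum. The same holds for a user who keeps switching plans, provided that she switches optimally.

\begin{lemma}\label{lem:budget}
For every user $x$ and all times $t_1<t_2<\cdots$, we have $\sum_j\E\,\xi_{t_j,t_{j+1}}(x)^2\le3$.
\end{lemma}

{\bf Correlation Between Plans.}
For a distribution $\mu$ on $\calH$ and a distribution $Q$ on $\X$, define
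\[
\sigma(\mu,Q)=\E_{u\sim Q}\Var_{f\sim\mu}f(u),\qquad
\Gamma(\mu,Q)=\E_{u,v\sim Q}\big[\Cov_{f\sim\mu}(f(u),f(v))^2\big],
\]
where $u$ and $v$ are independent. If the outcomes of different users' plans are correlated, then a single decision uses up some of the budget of many users.

\begin{lemma}\label{lem:corr}
Under immediate publication, $\sum_{t\ge1}\E\,\Gamma(\mu_t,Q_t)\le3/4$.
\end{lemma}

This holds for every class. The VC dimension enters because it forces uncertain outcomes to be correlated.

\begin{lemma}\label{lem:vc}
If $\calH$ has VC dimension at most $d$, where $d\ge1$, then $\Gamma(\mu,Q)\ge(\sigma(\mu,Q)/60)^{d+2}$ for all $\mu$ and $Q$.
\end{lemma}

Note that the argument never compares $Q_t$ with $Q_{t+1}$. The two may have disjoint supports.

{\bf A One-Time Pad.}
For part (b), let Jury's secret consist of a short key $w\in\mathbb F_2^{\log_2n}$ and the binary digits $\theta_1,\theta_2,\dots$ of an angle. A user has an index $z\in\mathbb F_2^{\log_2n}$. At level $\ell$, her best plan is accepted when $\theta_\ell+\ip wz=1$ modulo $2$. About $\log_2n$ decisions at one level would reveal the key. A single decision reveals nothing about it, since $\theta_\ell$ masks the answer. But that decision makes a slightly cheaper plan at level $\ell+1$ worthwhile, so everyone moves on and no digit is used twice. The VC dimension stays small because, once $w$ is fixed, each point is accepted on an interval of angles.

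\subsection{Darkness for Linear Classifiers}\label{sub:linear}

The classifiers in Thm.~\ref{thm:main}(b) have small VC dimension because they are sparse. In terms of the number of features, the delay is always polynomial.

\begin{theorem}\label{thm:linear}
Let $\calH$ consist of linear classifiers, with offsets, on $\X\subseteq\R^m$. For all $\pi$, $c$ and $D$,
\[
N_\delta(T)\le\delta^{-2}(m+1)^{3/2}\sqrt T,\qquad W(T)\le2\big((m+1)T\big)^{3/4}.
\]
\end{theorem}

The proof replaces Lem.~\ref{lem:vc} with the following bound.

\begin{lemma}\label{lem:linear}
Let $\mu$ be a distribution on linear classifiers in $\R^m$. If $\delta\le\mu\{f:f(u)=1\}\le1-\delta$ for $Q$-almost every $u$, then $\Gamma(\mu,Q)\ge\delta^4/(m+1)^3$.
\end{lemma}

{\bf Discussion.}
A linear rule that uses two of $m$ features can be learned to constant accuracy from $O(\log m)$ iid examples. By Thm.~\ref{thm:main}(b), strategic users who share everything they observe may need $\Omega(m)$ applications just to predict their own outcomes. Thus sparsity, which helps a statistician exponentially, may not help the users at all in this respect.

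\section{Publishing in Batches}\label{sec:batch}

The one-time pad works because users react to each decision at once. Suppose instead that whoever keeps the record follows a \emph{schedule}. This is a fixed nondecreasing function $r$ with $0\le r(t)<t$, and user $t$ sees $\Rec_t=(u_s,f(u_s))_{s\le r(t)}$. Batches of size $B$ correspond to $r(t)=B\lfloor(t-1)/B\rfloor$.

\begin{theorem}\label{thm:batch}
Let $T\ge d\ge1$.
\begin{enumerate}
\item[(a)] With batches of size $\lceil\sqrt{dT}\rceil$, every instance with VC dimension at most $d$ satisfies $W(T)\le8\sqrt{dT}$ and $N_\delta(T)\le(16/\delta)\sqrt{dT}$.
\item[(b)] There is an instance with VC dimension at most $d$ on which every schedule has $W(T)\ge\sqrt{dT}/24$ and $N_{1/2}(T)\ge\sqrt{dT}/4$.
\end{enumerate}
\end{theorem}

Consider the instance of Thm.~\ref{thm:main}(b) with $T=n$. Immediate publication leaves $\Omega(n)$ users in the dark, while batches leave $O(\sqrt{n\log n})$. The keeper of the record needs to know only $d$ and $T$, and needs no cooperation from Jury.

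\section{The Price of Opacity in the Long Run}\label{sec:pop}

We now turn to Jury's payoff. His average error and the price of opacity are
\[
\overline{\err}_T=\frac1T\sum_{t\le T}\pr\{f(u_t)\ne h(x_t)\},\qquad
\POP_T=\overline{\err}_T-\E\,\err(f).
\]
A user who gains almost nothing from moving can be deterred by a very small doubt. We require that there be few such users.

\begin{definition}[Regularity]
An instance is \textbf{$\beta$-regular} if $\pr_{x\sim D}\{1-\gamma\le c(x,g)\le1\}\le\beta\gamma$ for every classifier $g$ and every $\gamma\in(0,1]$.
\end{definition}

For example, take any cost $c_0$ that depends only on the original and submitted features. Let each user have an independent value $v\in(0,1]$ for acceptance, with density at most $\beta$, so that $c=c_0/v$. The event in the definition forces $c_0(x,g)\le v\le c_0(x,g)+\gamma$, and hence the instance is $\beta$-regular.

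Define Contestant's estimate as $\fhat_t(u)=\one\{p_t(u)>1-\delta\}$. It need not belong to $\calH$.

\begin{theorem}\label{thm:pop}
(a) Consider a $\beta$-regular instance and any schedule, and let $\eta=N_\delta(T)/T+(1+2\beta)\delta$. Then
\[
\frac1T\sum_{t\le T}\pr\{f(u_t)\ne a_{\fhat_t}(x_t)\}\le\eta.
\]
Consequently, with $g$ ranging over all classifiers,
\[
\Big|\POP_T-\frac1T\sum_{t\le T}\E\big[\err(\fhat_t)-\err(f)\big]\Big|\le\eta,
\qquad \overline{\err}_T\ge\inf_g\err(g)-\eta.
\]
For VC dimension $d$ and a suitable $\delta$, these bounds hold with $\eta=O((1+\beta)T^{-1/(d+4)})$ under immediate publication, and with $\eta=O((1+\beta)(d/T)^{1/4})$ under the batches of Thm.~\ref{thm:batch}.

(b) For the class of Thm.~\ref{thm:main}(b), there is a $12$-regular instance in which $\err(g)=1/2$ for every classifier $g$, while under immediate publication $\overline{\err}_T\le5/16$ for all $T\le n/2$.
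\end{theorem}

\begin{proof}[Proof of (a)]
Fix $\Rec_t$ and $x_t=x$. Suppose that the user is not $\delta$-dark and that $c(x,\fhat_t)\notin[1-2\delta,1]$. Averaged over $t$, the excluded cases have probability at most $N_\delta(T)/T+2\beta\delta$.

If $p_t(u_t)>1-\delta$, then $\fhat_t(u_t)=1$, so $c(x,\fhat_t)\le c(x,u_t)\le1$. By our assumption $c(x,\fhat_t)<1$, and so $a_{\fhat_t}(x)=1$.

If $p_t(u_t)<\delta$, then the user's optimal utility is less than $\delta$. Every $v$ with $\fhat_t(v)=1$ therefore has $c(x,v)>1-2\delta$. By our assumption $c(x,\fhat_t)>1$, and so $a_{\fhat_t}(x)=0$.

In both cases $f(u_t)\ne a_{\fhat_t}(x)$ with conditional probability less than $\delta$, which proves the first inequality. The next two follow because $x_t$ is independent of $\fhat_t$. For the rates, take $\delta=120\,T^{-1/(d+4)}$ in Thm.~\ref{thm:main}(a), noting that the claim is trivial if this exceeds $1/2$. Under batches, take $\delta=\frac12(d/T)^{1/4}$ in Thm.~\ref{thm:batch}(a).
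\end{proof}

Thus Contestant's estimate becomes self-fulfilling, and Jury's long-run error is the transparent error of $\fhat_t$. The price of opacity need not vanish. Suppose that all users are qualified and rejected at their own features, and can reach one other point, which costs $2/3$ and is accepted with prior probability $1/2$. Nobody ever tries it, and $\POP_T=1/2$. The harm that survives learning is that of users who are discouraged from trying.

\section{Discussion}

Rational users who pool their outcomes eventually stop paying for failed modifications, whenever the classifier comes from a class of finite VC dimension. Under regularity, a firm that is free to choose its classifier and cares about long-run accuracy therefore cannot do better than to publish a good one. The time this takes depends on how the record is released, and can differ exponentially between two schedules.

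Several questions remain. Under immediate publication, our bounds on $N_\delta$ match in their dependence on $T$ and in being exponential in $d$, for fixed $\delta$. We have not determined the dependence on $\delta$. Accordingly, the worst-case exponent of $W(T)$ is only known to lie between $1/2$ and $1-1/(d+2)$. The exponential lower bound uses a specially designed feasible set and small cost differences, and we do not claim it for unrestricted Euclidean movement. Finally, our users share one prior and one record. It would be interesting to find the corresponding rates when each user sees only her neighbors in a social network.

\appendix
\section{Missing Proofs}\label{app}

We use two results of \citet{H95} on classes of VC dimension at most $d$. Both rest on the one-inclusion graph of \citet{HLW94}.
\begin{enumerate}
\item[(H1)] For every distribution $Q$ and $\epsilon\in(0,1]$, there are at most $e(d+1)(2e/\epsilon)^d$ classifiers such that each member of the class disagrees with one of them on a set of $Q$-measure at most $\epsilon$.
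\item[(H2)] If $Y_1,\dots,Y_k$ are the labels of $k$ fixed points under a random member of the class, with any distribution, then $\sum_i\E\Var(Y_i\mid(Y_j)_{j\ne i})\le d$.
\end{enumerate}

The lower bounds use a simple counting fact.

\begin{lemma}\label{lem:count}
Let $I_1,\dots,I_T$ be random bits. Suppose that $\pr\{I_t=1\mid I_1,\dots,I_{t-1}\}\ge q$ whenever $\sum_{s<t}I_s<L$, and that $0<qT\le L$. Then $S=\sum_tI_t$ satisfies $\E S\ge qT/2$.
\end{lemma}
\begin{proof}
By Markov's inequality, $\E S\ge qT\,\pr\{S<L\}\ge qT(1-\E S/L)\ge qT-\E S$.
\end{proof}

\subsection{Proofs of the Upper Bounds in Section \ref{sub:main}}

\begin{proof}[Proof of Lemma \ref{lem:budget}]
Let $V_t=\max_u\{p_t(u)-c(x,u)\}\in[0,1]$. Fix $t<t'$, and write $u=\Delta_t(x)$ and $\xi=\xi_{t,t'}(x)$. The point $u$ is determined by $\Rec_t$, and $\Rec_{t'}$ contains $\Rec_t$. Hence $\E[\xi\mid\Rec_t]=0$. The plan $u$ is still available at time $t'$, and $\xi\ge-1$, so
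\[
1+V_{t'}\ \ge\ 1+V_t+\xi\ \ge\ 0.
\]
Squaring and taking expectations gives $\E(1+V_{t'})^2\ge\E(1+V_t)^2+\E\xi^2$. Sum this over consecutive times and use $1\le(1+V_t)^2\le4$. The proof uses only that the record grows, so it applies to every schedule.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corr}]
Fix $x$ and condition on $\Rec_t$. Let $u=\Delta_t(x)$ and $\xi=\xi_{t,t+1}(x)$, and put
\[
C(v)=\Cov_{\mu_t}(f(u),f(v)),\qquad a=\E_{v\sim Q_t}C(v)^2.
\]
The variable $Y=C(u_t)(f(u_t)-p_t(u_t))$ is determined by $\Rec_{t+1}$, and $\xi=\E[f(u)-p_t(u)\mid\Rec_{t+1}]$. Since $u_t\sim Q_t$ is independent of $f$,
\[
\E[\xi Y]=\E[(f(u)-p_t(u))Y]=a,\qquad
\E Y^2=\E_{v\sim Q_t}[C(v)^2\Var_{\mu_t}f(v)]\le a/4.
\]
By Cauchy--Schwarz, $\E\xi^2\ge4a$. Averaging over $x\sim D$ and over $\Rec_t$ gives
\[
\E_x\E\,\xi_{t,t+1}(x)^2\ge4\,\E\,\Gamma(\mu_t,Q_t).
\]
Now sum over $t$ and apply Lem.~\ref{lem:budget}.
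\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vc}]
Assume $\sigma=\sigma(\mu,Q)>0$. By (H1) with $\epsilon=\sigma/2$, we can partition $\calH$ into
\[
J\le e(d+1)(4e/\sigma)^d\le(8e^2/\sigma)^d\le(60/\sigma)^d
\]
cells so that each $f$ is within $Q$-distance $\sigma/2$ of a classifier $f^\circ$ that depends only on its cell. Let $e_1,e_2,\dots$ be the indicators of the cells of positive measure, normalized in $L^2(\mu)$. They are orthonormal.

Write $p(u)=\E_\mu f(u)$, and define $M_u\in L^2(\mu)$ by $M_u(f)=f(u)-p(u)$. The function $f\mapsto f^\circ(u)-p(u)$ lies in the span of the $e_i$. By Pythagoras,
\[
\sum_i\ip{M_u}{e_i}^2\ \ge\ \|M_u\|^2-\E_{f\sim\mu}(f(u)-f^\circ(u))^2.
\]
Setting $\lambda_i=\E_{u\sim Q}\ip{M_u}{e_i}^2$ and averaging over $u$, we get $\sum_i\lambda_i\ge\sigma/2$.

Consider the kernel $(f,g)\mapsto\E_{u\sim Q}M_u(f)M_u(g)$ in $L^2(\mu\times\mu)$. Its squared norm is $\E_{u,v}\ip{M_u}{M_v}^2=\Gamma(\mu,Q)$, and its inner product with $e_i\otimes e_i$ is $\lambda_i$. By Bessel's inequality and Cauchy--Schwarz,
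\[
\Gamma(\mu,Q)\ge\sum_i\lambda_i^2\ge\frac{\sigma^2}{4J}\ge(\sigma/60)^{d+2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\alpha_t=Q_t\{u:\delta\le p_t(u)\le1-\delta\}$. When $\alpha_t>0$, let $Q_t'$ be $Q_t$ conditioned on this set. The integrand defining $\Gamma$ is nonnegative, so $\Gamma(\mu_t,Q_t)\ge\alpha_t^2\,\Gamma(\mu_t,Q'_t)$. If $\Gamma(\mu_t,Q_t')$ is always at least some $\kappa>0$, then Lem.~\ref{lem:corr} gives
\begin{equation}\label{eq:kappa}
N_\delta(T)=\sum_{t\le T}\E\alpha_t\le\Big(T\sum_{t\le T}\E\alpha_t^2\Big)^{1/2}\le\sqrt{T/\kappa}.
\end{equation}
Since $\sigma(\mu_t,Q'_t)\ge\delta/2$, Lem.~\ref{lem:vc} allows $\kappa=(\delta/120)^{d+2}$. This proves the first bound.

Next, $U(T)=\sum_{t\le T}\E\,\sigma(\mu_t,Q_t)$. By Jensen's inequality and Lems.~\ref{lem:vc} and~\ref{lem:corr},
\[
T\Big(\frac{U(T)}{60T}\Big)^{d+2}\le\sum_{t\le T}\E\,\Gamma(\mu_t,Q_t)\le1.
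\]
The second bound follows from Eq.~\eqref{eq:WU}.
\end{proof}

\subsection{Proofs of the Lower Bounds in Section \ref{sub:main}}\label{app:pad}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Since $d\ge4$, we have $n\ge2$. Let $G=\mathbb F_2^{\log_2n}$.

{\bf The class.}
A point $u\in\R^{2n+3}$ consists of a block $u_w\in\R^2$ for each $w\in G$, followed by three more coordinates. For $w\in G$ and $\phi\in[0,1]$, let
\[
f_{w,\phi}(u)=\one\{u_w\cdot(\cos\phi,\sin\phi)\ge1\}.
\]
For fixed $w$ and $u$, the accepting angles in $[0,1]$ form an interval, possibly empty. Hence the class realizes at most $n(2k+1)$ patterns on $k$ points. Since $n(2d+3)<2^{d+1}$, its VC dimension is at most $d$. Under the prior, $w$ and $\phi$ are independent and uniform. Let $\theta_1,\theta_2,\dots$ be the binary digits of $\phi$.

{\bf Words.}
A \emph{word} of length $\ell$ is a sequence $s=((z_1,y_1),\dots,(z_\ell,y_\ell))$ of letters from $G\times\mathbb F_2$. It defines the event
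\[
A_s=\{\theta_j+\ip w{z_j}=y_j\ \text{ for all }j\le\ell\},
\]
with arithmetic modulo $2$. Every value of $w$ gives $A_s$ probability $2^{-\ell}$. So, given $A_s$, the key $w$ is uniform, and the later digits are uniform and independent of it.

Let $s'$ be a word of length $\ell'$. Given $A_s$, the $j$-th condition of $A_{s'}$, for $j\le\min\{\ell,\ell'\}$, reads $\ip w{z_j+z'_j}=y_j+y'_j$. It holds surely if the two letters agree, and with probability at most $1/2$ otherwise. Each later condition halves the probability. Therefore
\begin{equation}\label{eq:words}
\pr\{A_{s'}\mid A_s\}\ \begin{cases}
=2^{-\max\{\ell'-\ell,0\}}&\text{if one word is a prefix of the other},\\
\le\frac12\cdot2^{-\max\{\ell'-\ell,0\}}&\text{otherwise}.
\end{cases}
\end{equation}
Here a word counts as a prefix of itself.

Each nonempty word can be represented by a point. For fixed $w$, the event $A_s$ says, up to a null set, that $\phi$ lies in a dyadic interval $[a-r,a+r]$ with $r\le1/4$. Put $\Phi(s)_w=(\cos a,\sin a)/\cos r$. A point with these blocks is accepted by $f_{w,\phi}$ exactly when $\cos(\phi-a)\ge\cos r$, that is, when $|\phi-a|\le r$. Its acceptance event is thus $A_s$, up to a null set. Each block has norm less than $2$, so $\|\Phi(s)\|<2\sqrt n$.

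{\bf The users.}
Let $\lambda=n/2$, $K=\lceil\sqrt{T/n}\rceil$ and $L=K\lambda$. There are $Kn$ equally likely types $(k,z)\in\{1,\dots,K\}\times G$. The \emph{menu} of type $(k,z)$ has two kinds of items.
\begin{itemize}
\item A \emph{trial} is a word with last letter $(z,1)$ and length $j$, where $(k-1)\lambda<j\le k\lambda$. It costs $c_j=\frac13+\frac1{12j}$, which lies in $(\frac13,\frac5{12}]$ and strictly decreases in $j$.
\item An \emph{exit} is any word of length $k\lambda$. It costs $3/4$.
\end{itemize}
To realize these costs, let $\rho=6\sqrt n$ and $c(x,u)=\|x-u\|/\rho$. Number the types, and place type $i$ at the home point $(\mathbf 0,2\rho i,0,0)$, which is always rejected. Represent an item on her menu, with word $s$ and cost $\gamma$, by the point
\[
\Big(\Phi(s),\ 2\rho i,\ \sqrt{\gamma^2\rho^2-\|\Phi(s)\|^2},\ 0\Big).
\]
The square root is defined since $\gamma>1/3$. Let $\X$ consist of all home points and menu points. Each item has the prescribed cost, and the points of other types cost at least $2$.

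{\bf The dynamics.}
We claim that the posterior is always the prior conditioned on $A_s$, for a word $s$ whose length $\ell\le L$ is the number of $\frac12$-dark users so far. This holds initially with the empty word. Since types are independent of $f$, only the decisions affect the posterior. Suppose that the claim holds and a user of type $(k,z)$ arrives.

\emph{Case a: her menu contains a prefix of $s$.} That item is surely accepted and gives utility at least $1/4$. By Eq.~\eqref{eq:words}, every item that is not a prefix of $s$ gives less than $\frac12-\frac13$. She therefore submits a prefix of $s$, and nothing is learned. Because of the exits, this case includes every user with $k\lambda\le\ell$.

\emph{Case b: $\ell<(k-1)\lambda$.} All her words have length at least $\ell+2$. They are accepted with probability at most $1/4$, which is below their cost. She stays home, and nothing is learned.

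\emph{Case c: $(k-1)\lambda\le\ell<k\lambda$, and her menu contains no prefix of $s$.} The trial obtained by appending $(z,1)$ to $s$ gives utility $\frac12-c_{\ell+1}>0$. Shorter trials are accepted with probability at most $1/2$ and cost more. All other trials are accepted with probability at most $1/4$, and exits with probability at most $1/2$, so they give negative utility. Her unique best response is therefore this extension of $s$, and she is $\frac12$-dark. If the decision is $y$, the new posterior is the prior conditioned on the event of the word $s$ followed by $(z,y)$. This proves the claim.

{\bf Counting.}
If $\ell<L$, then exactly one $k$ satisfies $(k-1)\lambda\le\ell<k\lambda$. No exit for this $k$ is a prefix of $s$. Fewer than $n/2$ prefixes of $s$ are longer than $(k-1)\lambda$, and each is a trial for at most one $z$. So Case c occurs with probability at least $q=1/(2K)$. We have $qT\le L$ by the choice of $K$, and Lem.~\ref{lem:count} gives
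\[
N_{1/2}(T)\ge\frac T{4K}\ge\frac18\min\{T,\sqrt{nT}\}.
\]
Each dark user pays more than $1/3$ and is rejected with probability $1/2$. This gives the bound on $W(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Take a shattered set $\{o_1,\dots,o_T,v_1,\dots,v_T\}$. Choose a prior under which every $o_i$ is rejected and the labels of the $v_i$ are independent fair bits. Users are uniform on the $o_i$. Moving from $o_i$ to $v_i$ costs $1/3$, and all other moves cost $2$. The first user at each $o_i$ submits $v_i$, is $\frac12$-dark, and wastes $1/6$ in expectation. User $t$ is the first at her point with probability at least $1-(t-1)/T$. These probabilities sum to at least $T/2$.
\end{proof}

\subsection{Proofs for Section \ref{sub:linear}}

We need a known form of the theorem of \citet{F02} that does not assume general position; see \citet{DKT21}. We include a proof for completeness.

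\begin{lemma}\label{lem:forster}
Let $Q$ be a finitely supported distribution on $\R^k\setminus\{0\}$. There are a subspace $E$ of dimension $j\ge1$ with $Q(E)\ge j/k$, and an invertible linear map $A:E\to E$, such that the unit vectors $a_v=Av/\|Av\|$ satisfy $\E_{v\sim Q_E}[a_va_v^\top]=I_E/j$. Here $Q_E$ is $Q$ conditioned on $E$.
\end{lemma}

\begin{proof}
Among the nonzero subspaces maximizing $Q(E)/\dim E$, choose one of least dimension $j$. Then $Q(E)\ge j/k$, and every proper nonzero subspace $E'\subset E$ has $Q_E(E')<\dim E'/j$.

We show that $F(A)=\E_{Q_E}\log\|Av\|$ attains its infimum subject to $|\det A|=1$. Take a minimizing sequence, with singular values $s_1\ge\dots\ge s_j$. Pass to a subsequence whose right singular vectors converge to an orthonormal basis $e_1,\dots,e_j$. Let $E_i$ be the span of $e_{i+1},\dots,e_j$. A support point $v\in E_{i-1}\setminus E_i$ has $\ip v{e_i}\ne0$, so $\log\|Av\|\ge\log s_i-O(1)$ along the sequence. Using $\sum_i\log s_i=0$ and summing by parts,
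\[
F(A)\ge\sum_{i<j}\Big(\frac{j-i}j-Q_E(E_i)\Big)\log\frac{s_i}{s_{i+1}}-O(1).
\]
All the coefficients are positive. Hence the ratios $s_i/s_{i+1}$ stay bounded, and a subsequence converges to a minimizer $A$.

For any symmetric $S$ of trace zero, differentiating $F(e^{\tau S}A)$ at $\tau=0$ gives $\E[a_v^\top Sa_v]=0$. So $\E[a_va_v^\top]$ is a multiple of the identity, and its trace is $1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
If $Q^{(r)}$ is the empirical distribution of $r$ iid points from $Q$, then $\E\,\Gamma(\mu,Q^{(r)})=\Gamma(\mu,Q)+O(1/r)$. So we may assume that $Q$ has finite support.

Let $k=m+1$ and identify $u$ with $(u,1)\in\R^k$. By shifting offsets slightly, we can represent the labels of each $f$ on the support by a vector $w_f$, with $\ip{w_f}u>0$ if $f(u)=1$ and $\ip{w_f}u<0$ otherwise. We use one vector for each of the finitely many label patterns.

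Take $E$, $j$ and $A$ from Lem.~\ref{lem:forster}, and let $u,v\sim Q_E$ be independent. The projection $P_Ew_f$ is nonzero, since $E$ contains a support point. Let $b_f$ be the unit vector in the direction of $A^{-\top}P_Ew_f$. Then $\ip{b_f}{a_u}$ has the sign of $\ip{w_f}u$. The number $M_u(f)=f(u)-\E_\mu f(u)$ has the same sign, and its absolute value is at least $\delta$. Hence the vector $\zeta_f=\E_u[M_u(f)a_u]$ satisfies
\[
\|\zeta_f\|\ge\ip{b_f}{\zeta_f}\ge\delta\,\E_u|\ip{b_f}{a_u}|\ge\delta\,\E_u\ip{b_f}{a_u}^2=\delta/j.
\]
Since $\E_{u,v}\ip{a_u}{a_v}^2=1/j$, Cauchy--Schwarz gives
\[
\frac{\delta^2}{j^2}\le\E_{f\sim\mu}\|\zeta_f\|^2
=\E_{u,v}\big[\Cov_\mu(f(u),f(v))\ip{a_u}{a_v}\big]\le\sqrt{\Gamma(\mu,Q_E)/j}.
\]
Thus $\Gamma(\mu,Q)\ge Q(E)^2\,\Gamma(\mu,Q_E)\ge(j/k)^2\delta^4/j^3\ge\delta^4/k^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $k=m+1$. By Lem.~\ref{lem:linear}, Eq.~\eqref{eq:kappa} holds with $\kappa=\delta^4/k^3$, which is the first bound. Since $p(1-p)\le\min\{p,1-p\}$,
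\[
W(T)\le U(T)\le\int_0^{1/2}N_\delta(T)\,d\delta
\le\int_0^\infty\min\{T,\ \delta^{-2}k^{3/2}\sqrt T\}\,d\delta=2(kT)^{3/4}.\qedhere
\]
\end{proof}

\subsection{Proofs for Sections \ref{sec:batch} and \ref{sec:pop}}

\begin{proof}[Proof of Theorem \ref{thm:batch}(a)]
Let $J=\lceil T/B\rceil$ and $t_j=(j-1)B+1$, and run the process until batch $J$ is published. Let $x\sim D$ be an additional independent user, and put $v_j=\Delta_{t_j}(x)$. Each user in batch $j$ contributes $\sigma_j=\E\,\sigma(\mu_{t_j},Q_{t_j})$ to the total uncertainty. By the law of total variance,
\[
\sigma_j=\E\,\xi_{t_j,t_{j+1}}(x)^2+\E\Var\big(f(v_j)\mid\Rec_{t_{j+1}},x\big).
\]
Given $\Rec_{t_j}$, the point $v_j$ and the $B$ submissions of the batch are iid and independent of $f$. The last term is the expected variance of the label of one of these $B+1$ points, given the points and the other labels. By symmetry and (H2), it is at most $d/(B+1)$. Lem.~\ref{lem:budget} now gives
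\[
U(T)\le B\sum_{j\le J}\sigma_j\le3B+Jd\le3B+\frac{dT}B+d\le8\sqrt{dT},
\]
where we used $\sqrt{dT}\le B\le2\sqrt{dT}$ and $d\le T$. Apply Eq.~\eqref{eq:WU}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}(b)]
The secret consists of $d$ independent, uniformly random infinite bit strings $\theta^1,\dots,\theta^d$. The points are pairs $(i,s)$ with $i\le d$ and $s$ a finite bit string, together with home points that are always rejected. The point $(i,s)$ is accepted when $s$ is a prefix of $\theta^i$. Two points with the same $i$ have nested or disjoint acceptance events, so the VC dimension is at most $d$.

Let $K=\lceil\sqrt{T/d}\rceil$. There are $dK$ equally likely types $(i,k)$, with $1\le k\le K$. Type $(i,k)$ can move from her home, at cost $1/3$, to any $(i,s)$ such that $s$ has length $k$ and ends in $1$. All other moves cost $2$.

By induction, the record reveals exactly the first $\ell_i$ bits of each $\theta^i$, where $\ell_i$ is at most the number of earlier $\frac12$-dark users with index $i$. Indeed, a user with $k\le\ell_i$ knows the labels of all the points she can afford. A user with $k\ge\ell_i+2$ has chances at most $1/4$ and stays home. A user with $k=\ell_i+1$ submits the known prefix followed by $1$. She is $\frac12$-dark, and her decision, once published, reveals only bit $k$.

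While there have been fewer than $K$ dark users with index $i$, the next user is another one with probability $1/(dK)$. Since $T/(dK)\le K$, Lem.~\ref{lem:count} applies to each $i$. Summing over $i$ gives $N_{1/2}(T)\ge T/(2K)\ge\sqrt{dT}/4$. Each dark user wastes $1/6$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pop}(b)]
Use the construction of App.~\ref{app:pad} with $K=1$, and give all its users the true label $1$. For each $z$, add a \emph{twin} with true label $0$. Her home is that of type $z$, shifted by $\rho/2$ in the last coordinate, and we add this point to $\X$. All $2n$ types are equally likely.

An item of cost $\gamma$ costs the twin $\sqrt{\gamma^2+1/4}\in(0.5,0.91)$. Moving between the two homes costs $1/2$, and all other points cost at least $2$. A user and her twin can thus afford the same points, so $\err(g)=1/2$ for every $g$. No cost lies in $[0.91,2)$, so the instance is $12$-regular.

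Under opacity, a twin submits a prefix of the current word if her menu contains one, and otherwise stays home. In both cases nothing is learned, so the description of the posterior in App.~\ref{app:pad} remains valid.

Let $t\le n/2$, and condition on the past and on the index $z$ of user $t$. If the menu of $z$ contains a prefix of the current word, then both types with this index are accepted, and the error probability is $1/2$. Otherwise the qualified type is accepted with probability $1/2$ and the twin is rejected, so the error probability is $1/4$.

The current word has length at most $t-1<n/2$. Hence no exit is a prefix of it, and the first case applies to at most $t-1$ indices. It follows that
\[
\overline{\err}_T\le\frac14+\frac1T\sum_{t\le T}\frac{t-1}{4n}\le\frac14+\frac T{8n}\le\frac5{16}.\qedhere
\]
\end{proof}

\end{document}
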